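\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\PP{\mathcal{P}}
\def\BB{\mathcal{B}}
\def\1{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The price of minimizing the age of information distribution\\ at all thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Applications that depend on fresh data require the Age of Information (AoI) to exceed a threshold $\nu$ only with small probability, and different thresholds can call for different preemption rules. We determine how well one policy can serve all thresholds. The system has a single server and an unlimited buffer, and service may be shared, interrupted and resumed. Service times are i.i.d., unobserved and independent of the arrivals, and their distribution is known. Probabilities are long-run time averages.

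For every $\eta>0$ and every service-time distribution we construct a causal randomized policy whose AoI $\alpha^*$ satisfies $\P(\alpha^*>C\nu)\le(1+\eta)\P(\alpha>\nu)$ for every arrival process, every $\nu$, and the AoI $\alpha$ of every other policy. Here $C=O(\log(1/\eta)/\log\log(1/\eta))$ as $\eta\to0$. We prove that this order is optimal in the worst case, already for M/GI/1 systems. In particular, no universal constant works for $\eta=0$. Finally, for an M/GI/1 system whose service-time distribution has full support, we show that a causal policy with stochastically minimal AoI exists if and only if service is exponential.
\end{abstract}

\section{Introduction}

Suppose that a server transmits time-stamped messages to a monitor. The age of information $\alpha(t)$ is the time elapsed, at $t$, since the arrival of the freshest message whose service is complete. A latency-critical application names a threshold $\nu$ and a tolerance $\epsilon$, and asks that $\P(\alpha>\nu)\le\epsilon$. Several applications may read the same monitor, each with its own pair $(\nu,\epsilon)$. One would therefore like a policy that makes the whole distribution of $\alpha$ small.

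This distribution is known for many particular policies \cite{Inoue,KKZ20,KKZnp}. They include $\PP_1$, in which every arrival preempts, the blocking system $\BB_1$, and the non-preemptive push-out system $\PP_2$. Kesidis, Konstantopoulos and Zazanis \cite{KKZ} analyzed the dynamic policy $\PP_{2,\theta}$, in which an arrival preempts only a message that has received at most $\theta$ units of service. They posed the problem of finding the policies that minimize an AoI-based quality-of-service measure. They set exponential service aside, because $\PP_1$ is then optimal, and they named non-renewal models as a further direction.

The closest optimality result is due to Bedewy, Sun and Shroff \cite{BSS}. For exponential service and arbitrary arrivals, preemptive last-in-first-out service minimizes the AoI in the stochastic order. For other service times, the results we know of treat one criterion at a time. For new-better-than-used service times, non-preemptive last-in-first-out service is within an additive constant of the best mean AoI \cite{BSS}. For arbitrary arrivals and known message sizes, Saurav and Vaze \cite{SV} come within a factor 4 of the best mean. Preemption thresholds have been optimized for the peak and mean AoI \cite{Champati,Akar}. Li, \.{I}nce and Uysal \cite{Li} minimize a prescribed quantile or conditional value at risk in a bufferless system with Poisson or generate-at-will arrivals.

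In this paper we address the problem of \cite{KKZ} for all thresholds at once. We consider one server with an unlimited buffer and i.i.d.\ unobserved service times of known distribution $G$. Service may be shared, interrupted and resumed. Write $\Phi^\pi(\nu)$ for the long-run fraction of time, in expectation, that the AoI exceeds $\nu$ under policy $\pi$. We seek a causal policy $\pi^*$ such that
\begin{equation}\label{goal}
\Phi^{\pi^*}(C\nu)\le(1+\eta)\,\Phi^\pi(\nu)\qquad\text{for all $\nu>0$ and all causal policies $\pi$.}
\end{equation}
Such a policy meets every attainable requirement $(\nu,\epsilon)$ once the threshold is stretched by $C$ and the tolerance is inflated by $1+\eta$. The case $C=1$, $\eta=0$ is stochastic minimality. Let $C(\eta)$ be the infimum of the $C\ge1$ for which \eqref{goal} can be achieved for every $G$ and every arrival process independent of the service times. Our main result is
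\begin{equation}\label{price}
C(\eta)=\Theta\!\left(\frac{\log(1/\eta)}{\log\log(1/\eta)}\right)\quad\text{as }\eta\to0,\qquad\text{and}\qquad C(0)=\infty .
\end{equation}

The policy that gives the upper bound (Theorem~\ref{thm:upper}) is randomized and depends only on $G$ and $\eta$. It competes even with policies that know all future arrival times and are tuned to $\nu$. The constants in its guarantee are large, so it is the order in \eqref{price} that we settle. The lower bound (Theorem~\ref{thm:lower}) holds for M/GI/1 systems. With a periodic arrival rate, it holds even if only small tolerances are of interest.

We also show that the exception made in \cite{KKZ} is the only one in a broad class. In an M/GI/1 system in which $G$ has full support, a stochastically minimal causal policy exists only when $G$ is exponential (Theorem~\ref{thm:exact}). This covers the gamma, Weibull and lognormal families and the deterministic--exponential mixture studied in \cite{KKZ}.

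We borrow several ideas. Cutting off attempts and dividing effort among geometrically spaced cutoffs goes back to Luby, Sinclair and Zuckerman \cite{LSZ}. Approximating a family of objectives by one solution is the theme of \cite{GM}. Lemma~\ref{lem:edf} combines the classical earliest-deadline argument \cite{Horn} with a packing condition of the kind used for stopping intervals in dyadic harmonic analysis.

Section 2 defines the system and gives a bound valid for all policies. Section 3 constructs and analyzes $\pi^*$. Section 4 proves the matching lower bound, and Section 5 treats exact stochastic minimality. Section 6 summarizes and lists open questions.

\section{System Definition and Preliminaries}

Message $n$ arrives at time $T_n$, where $0\le T_1\le T_2\le\cdots$ and every bounded interval contains finitely many arrivals. The arrival process is otherwise arbitrary, deterministic or random. The service times $\sigma_n$ are independent of the arrivals and are i.i.d.\ copies of $\sigma$. Their distribution function is $G$, with $G(0)=0$. We put $\Lambda(x)=-\log(1-G(x))\in[0,\infty]$.

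A \emph{policy} assigns, at each time, nonnegative service rates with sum at most 1 to the messages that have arrived. Message $n$ is \emph{completed} when it has accumulated $\sigma_n$ units of service. A policy knows $G$, and may idle and randomize. It learns about $\sigma_n$ only by seeing whether message $n$ has been completed. We use this in the following form.
\begin{itemize}
\item[(N)] If the service times of some messages are replaced by $\infty$ and all else is kept fixed, the schedule is unchanged up to the first completion of one of these messages.
\end{itemize}
A policy is \emph{causal} if its decisions up to time $t$ do not depend on arrivals after $t$. Unless it is said to be causal, a policy may know all arrival times in advance. The systems $\PP_1$, $\PP_2$, $\BB_1$ and $\PP_{2,\theta}$ are all causal policies.

Let $A(t)$ be the largest arrival time of a message completed by time $t$, with $A(t)=0$ if there is none. The AoI under $\pi$ is $\alpha^\pi(t)=t-A(t)$, and
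\[
\Phi^\pi(\nu)=\limsup_{H\to\infty}\frac1H\int_0^H\P(\alpha^\pi(t)>\nu)\,dt .
\]
When $\P(\alpha^\pi(t)>\nu)$ converges to its steady-state value, $\Phi^\pi(\nu)$ is that value.

Fix the arrival times. A \emph{plan} for an interval $I$ with budget $b$ consists of numbers $x_i\ge0$, one for each message with $T_i\in I$, such that $\sum x_i\le b$. The plan \emph{succeeds} if $\sigma_i\le x_i$ for some $i$. Otherwise it \emph{fails}, which has probability $\exp(-\sum\Lambda(x_i))$. Let
\[
h(I,b)=\max\sum_{T_i\in I}\Lambda(x_i),
\]
where the maximum is over all plans. It is attained because $\Lambda$ is upper semicontinuous. To \emph{execute} a plan is to offer $x_i$ units of service to each message $i$ in turn; service offered to a completed message is wasted. Once a plan that succeeds has been executed, some message of $I$ has been completed.

\begin{lemma}\label{lem:window}
For fixed arrival times, every policy $\pi$ and all $t>\nu>0$,
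\[
\P(\alpha^\pi(t)>\nu)\ \ge\ q_\nu(t):=\exp\{-h([t-\nu,t),\nu)\}.
\]
\end{lemma}
\begin{proof}
Give infinite service times to all messages that arrive in $[t-\nu,t)$, and let $x_i$ be the service they then receive by time $t$. The $x_i$ are independent of the true service times of these messages, and $\sum x_i\le\nu$. If $\sigma_i>x_i$ for all $i$, then by (N) none of them is completed by $t$, so $\alpha^\pi(t)>\nu$. Given the $x_i$, this event has probability at least $q_\nu(t)$.
\end{proof}

A finite list of thresholds is easy to handle.

\begin{proposition}\label{prop:finite}
Given $G$ and thresholds $\nu_1,\dots,\nu_K$, there is a causal policy $\pi'$ such that $\Phi^{\pi'}((2K+1)\nu_k)\le\Phi^\pi(\nu_k)$ for every arrival process, every $k$ and every policy $\pi$.
\end{proposition}
\begin{proof}
Reserve rate $1/K$ for each threshold $\nu=\nu_k$. Cut time into frames of length $K\nu$, with a uniform random shift. In the frame that starts at $s$, execute an optimal plan for $[s-\nu,s)$ with budget $\nu$. If it succeeds, the AoI is below $(2K+1)\nu$ throughout the next frame. So, given the arrivals, for $t>(2K+1)\nu$,
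\[
\P(\alpha^{\pi'}(t)>(2K+1)\nu)\le\frac1{K\nu}\int_{t-2K\nu}^{t-K\nu}q_\nu(s)\,ds .
\]
Apply Lemma~\ref{lem:window} and average over $t$ and the arrivals.
\end{proof}

We shall see that linear growth in $K$ is unavoidable. Serving infinitely many thresholds therefore needs a different construction and some inflation of the tolerance.

\section{One Policy for All Thresholds}

\begin{theorem}\label{thm:upper}
Let $K\in\{1,2,4,8,\dots\}$, $C=2432K$ and $\eta=4(8K)^{-K}$. For every $G$ there is a causal randomized policy $\pi^*$, depending only on $G$ and $K$, such that for every arrival process, every policy $\pi$ and all $\nu,H>0$,
\[
\int_0^H\P(\alpha^{\pi^*}(t)>C\nu)\,dt\ \le\ (1+\eta)\left(\int_0^H\P(\alpha^\pi(t)>\nu)\,dt+C\nu\right).
\]
In particular, $\Phi^{\pi^*}(C\nu)\le(1+\eta)\Phi^\pi(\nu)$ for all $\nu$.
\end{theorem}

We condition on the arrival times throughout the proof. Put
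\[
D=8K,\qquad \kappa=2D^{-K}\le\tfrac14 .
\]
For an interval $I$ write $h(I)=h(I,|I|/8)$. Fix an optimal plan with this budget, called \emph{the plan of $I$}, and say that $I$ succeeds or fails when its plan does. Plans for disjoint intervals can be combined, so
\begin{equation}\label{super}
h(I)\ge\sum_j h(I_j)\qquad\text{whenever the $I_j$ are disjoint subintervals of $I$.}
\end{equation}

\medskip\noindent\textbf{The policy.}
Two independent random choices are made at time 0.

The first is a dyadic grid. For each integer $j$ it partitions the line into half-open intervals of length $2^j$. Each partition refines the next, and each is uniformly shifted. To obtain it, shift the partition of length 1 uniformly and toss a fair coin to pair up the intervals at each coarser level. For a grid interval $I$, let $I^+$ be the next grid interval of the same length.

The second is an integer $J$, uniform on $\{0,\dots,K-1\}$. The lengths $D^j$ with $j\equiv J\pmod K$ are called \emph{selected}.

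A grid interval $I$ is a \emph{job} if
\begin{itemize}
\item[(a)] $h(I)\ge1$ and both halves of $I$ have $h<1$; or
\item[(b)] $|I|$ is selected and $\kappa\le h(I)<1$.
\end{itemize}
Since $\Lambda(0+)=0$, all sufficiently short intervals in a bounded region have $h<\kappa$. Hence every grid interval with $h\ge1$ contains a job of type (a). Also, almost surely only finitely many jobs end before any given time.

The policy $\pi^*$ uses two shares of the server.
\begin{itemize}
\item \emph{The job share} has rate $3/4$. A job $I$ is released at the right end of $I$, and its deadline is the right end of $I^+$. Its work consists of executing the plan of $I$, padded with idle time to $|I|/8$ units. The share works preemptively on the released, unfinished job with the earliest deadline.
\item \emph{The timetable share} has rate $1/8$. For each grid length $L$, timetable $L$ executes the plan of every grid interval $I$ of length $L$ during $I^+$. At time $t$ the share follows the timetable $L$ for which $10L\le\alpha(t)<20L$.
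\end{itemize}
Here and below $\alpha=\alpha^{\pi^*}$. The policy is causal because the plan of $I$, and whether $I$ is a job, are known when $I$ ends.

The timetable share keeps a small AoI from growing. Jobs of type (a) bring a large AoI down when a completion is likely. Jobs of type (b) pursue unlikely completions, and it suffices to do so with probability $1/K$ at each scale, because one completion protects the stretched threshold for a long time. The next three lemmas make this precise.

\begin{lemma}\label{lem:edf}
Every job is finished by its deadline.
\end{lemma}
\begin{proof}
We first show that the jobs contained in any interval $Q$ have total length at most $3|Q|$. Jobs of type (a) are disjoint by \eqref{super}, so they contribute at most $|Q|$. The maximal jobs of type (b) in $Q$ are also disjoint. By \eqref{super}, such a job $I$ contains at most $1/\kappa$ jobs of type (b) of each smaller selected length $|I|D^{-Km}$, $m\ge1$. These have total length at most
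\[
\kappa^{-1}|I|\sum_{m\ge1}D^{-Km}=\frac{|I|}{2(1-D^{-K})}\le|I| .
\]
So type (b) contributes at most $2|Q|$.

Suppose that a deadline $t$ is missed. Let $(s,t)$ be the longest interval ending at $t$ during which the share works only on jobs with deadlines at most $t$, without a break. These jobs were released at or after $s$. One of them is unfinished at $t$, so their work exceeds $\frac34(t-s)$. Each satisfies $I^+\subset[s,t]$, and hence $I\subset[2s-t,t]$. Their work is therefore at most $\frac18\cdot3\cdot2(t-s)$, a contradiction.
\end{proof}

Now fix $\nu$ and $H$. Let $\ell$ be the power of 2 with $8\nu\le\ell<16\nu$, and let $L=D\ell$. Grid intervals of length $\ell$ are \emph{cells}, and those of length $L$ are \emph{blocks}. Number the blocks $B_b=[t_b,t_{b+1})$ so that $0\le t_1<L$. All sums and counts below run over the indices $b\ge1$ with $t_b\le H$.

Call $b$ \emph{high} if $\alpha(t_b)\ge18L$, and \emph{low} otherwise. Define
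\begin{align*}
N_1&=\#\{b:\ \text{$b$ is high and some job contained in $B_b$ succeeds}\},\\
N_0&=\#\{b:\ \text{$b$ is low and $B_b$ fails}\}.
\end{align*}

\begin{lemma}\label{lem:count}
On every sample path, $N_1\le N_0/4$.
\end{lemma}
\begin{proof}
We use two facts.

(i) \emph{If a job contained in $B_b$ succeeds, then $\alpha(t_{b+2})\le2L$.} Indeed, the job is finished by $t_{b+2}$ by Lemma~\ref{lem:edf}.

(ii) \emph{If $b$ is low and $B_b$ succeeds, then $\alpha(t_{b+2})<11L$.} Indeed, $\alpha<20L$ throughout $B_{b+1}$. If also $\alpha\ge10L$ throughout $B_{b+1}$, the timetable share executes the plan of $B_b$, and $\alpha(t_{b+2})\le2L$. Otherwise $\alpha<10L$ at some time in $B_{b+1}$, which gives the claim.

Let $b_1$ be the first index counted by $N_1$, and let $b_{k+1}$ be the first such index that is at least $b_k+2$. This sequence has at least $N_1/2$ terms. Put $c_1=1$ and $c_{k+1}=b_k+2$. Then $\alpha(t_{c_k})\le2L$, by (i) and because $t_1<L$.

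Let $e$ be the first high index with $e\ge c_k$. Since $\alpha$ grows at most at unit rate, $c_k+16\le e\le b_k$. The eight indices $b=e-9,\dots,e-2$ are low and satisfy $\alpha(t_{b+2})\ge18L-7L=11L$. By (ii), their blocks fail. These indices lie in $[c_k,b_k)$, and these ranges are disjoint for different $k$. Hence $N_0\ge8\cdot N_1/2$.
\end{proof}

Let $u_b$ be the average of $e^{-h(I)}$ over the $D$ cells $I$ of $B_b$.

\begin{lemma}\label{lem:main}
Conditionally on the grid,
\[
(1-\kappa)\sum_b\P(b\text{ high})\le\sum_b u_b .
\]
\end{lemma}
\begin{proof}
Fix the grid, and let $\P_j$ and $\E_j$ refer to further conditioning on $J=j$. Under $\P_j$, whether $b$ is high depends only on the service times of messages that arrive before $t_b$. It is therefore independent of the success of $B_b$ and of the jobs inside $B_b$. Put
\[
S_j=\sum_b u_b\,\P_j(b\text{ low}),\qquad S=\frac1K\sum_jS_j,\qquad v_b=1-u_b .
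\]
Then
\begin{equation}\label{balance}
\sum_b\P(b\text{ high})=\sum_bu_b-S+\sum_bv_b\,\P(b\text{ high}),
\end{equation}
and we must bound the last sum. The block $B_b$ fails with probability $e^{-h(B_b)}$, which is at most $u_b$ by \eqref{super}. So $\E_jN_0\le S_j$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{resets}
\E_jN_1\le S_j/4 .
\end{equation}
Call $b$ \emph{rich} if $h(B_b)\ge1$, and \emph{poor} otherwise.

A rich block contains a job of type (a), which succeeds with probability at least $1-e^{-1}>1/2$. Thus
\begin{equation}\label{rich}
\sum_{b\text{ rich}}v_b\,\P(b\text{ high})\le2\,\E N_1\le S/2 .
\end{equation}

For the poor blocks, let $x$ be the unique integer power of $D$ in $[\ell,L)$, and let $j^*$ be the value of $J$ that selects it. A poor block $B_b$ splits into at most $D$ grid intervals $I$ of length $x$, each a union of cells. Let $\gamma_b$ be the sum of $h(I)$ over those with $h(I)\ge\kappa$. By \eqref{super} and the inequality $1-e^{-z}\le z$,
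\begin{equation}\label{poorv}
\gamma_b<1,\qquad v_b\le\frac1D\sum_Ih(I)\le\frac{\gamma_b}D+\kappa,\qquad u_b\ge1-\frac1D\ge\frac12 .
\end{equation}
When $J=j^*$, the intervals counted in $\gamma_b$ are jobs of type (b). At least one of them succeeds with probability $1-e^{-\gamma_b}\ge\gamma_b/2$. The numbers $\gamma_b$ do not depend on $J$, so we may estimate their sum under $\P_{j^*}$. By \eqref{resets} and \eqref{poorv},
\begin{align*}
\sum_{b\text{ poor}}\gamma_b
&=\sum_{b\text{ poor}}\gamma_b\,\P_{j^*}(b\text{ high})+\sum_{b\text{ poor}}\gamma_b\,\P_{j^*}(b\text{ low})\\
&\le2\,\E_{j^*}N_1+2S_{j^*}\ \le\ \tfrac52S_{j^*}\ \le\ \tfrac52KS .
\end{align*}
Since $D=8K$, it follows from \eqref{poorv} that
\begin{equation}\label{poor}
\sum_{b\text{ poor}}v_b\,\P(b\text{ high})\le\frac5{16}S+\kappa\sum_b\P(b\text{ high}).
\end{equation}
Substitute \eqref{rich} and \eqref{poor} into \eqref{balance}. The coefficient of $S$ is negative, and the lemma follows.
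\end{proof}

\noindent\textbf{The final stage.}
We have $\alpha<19L$ on $[0,t_1)$ and on every low block, and $19L<19\cdot8K\cdot16\nu=C\nu$. Also $(1-\kappa)^{-1}\le1+2\kappa=1+\eta$. By Lemma~\ref{lem:main},
\[
\int_0^H\P(\alpha(t)>C\nu)\,dt\le(1+\eta)\,\E\sum_I\ell\,e^{-h(I)},
\]
where the sum is over the cells of our blocks and the expectation is over the grid. The right ends of these cells lie in $[\ell,H+L]$, and the cells are uniformly shifted. So the expectation is at most $\int_\ell^{H+L}e^{-h([t-\ell,t))}dt$. Because $\ell/8\ge\nu$, the integrand is at most $q_\nu(t)$. Therefore
\begin{equation}\label{strong}
\int_0^H\P(\alpha(t)>C\nu)\,dt\le(1+\eta)\left(\int_0^Hq_\nu(t)\1\{t>\nu\}\,dt+L\right).
\end{equation}
Apply Lemma~\ref{lem:window}, use $L\le C\nu$, and average over the arrivals. This proves Theorem~\ref{thm:upper}.\qed

\medskip
The proof uses only the independence of the service times. It remains valid if message $n$ has its own distribution $G_n$, announced on arrival. For Poisson arrivals, most tolerances need no inflation.

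\begin{corollary}\label{cor:poisson}
Let the arrivals be Poisson with any constant rate, and let $C$, $\eta$ and $\pi^*$ be as in Theorem~\ref{thm:upper}. If $\Phi^\pi(\nu)\le1/(1+\eta)$, then $\Phi^{\pi^*}(2C\nu)\le\Phi^\pi(\nu)$. In particular, with $K=1$, every attainable requirement $(\nu,\epsilon)$ with $\epsilon\le2/3$ is met by $\pi^*$ after a stretch by an absolute constant.
\end{corollary}
\begin{proof}
For $t>\nu$ the number $\bar q_\nu=\E q_\nu(t)$ does not depend on $t$, and $\bar q_\nu\le\Phi^\pi(\nu)$ by Lemma~\ref{lem:window}. Combining plans gives $q_{2\nu}(t)\le q_\nu(t-\nu)q_\nu(t)$, and the two factors are independent. By \eqref{strong},
\[
\Phi^{\pi^*}(2C\nu)\le(1+\eta)\bar q_{2\nu}\le(1+\eta)\bar q_\nu^{\,2}\le\Phi^\pi(\nu).\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
Let $K\ge2$ be an integer and let $0<\epsilon\le1$. There are a finitely supported $G$, a Poisson arrival process with periodic rate, thresholds $\nu_1,\dots,\nu_K$, and causal policies $\pi_1,\dots,\pi_K$ with $\Phi^{\pi_k}(\nu_k)\le\epsilon$, such that the following holds. For every policy $\pi$, causal or not, there is a $k$ with
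\[
\Phi^\pi((K-1)\nu_k)\ \ge\ \Phi^{\pi_k}(\nu_k)+\epsilon\,(8K)^{-3K}.
\]
When $\epsilon=1$ the arrival rate is constant, so the system is M/GI/1.
\end{theorem}

\begin{proof}
We first take $\epsilon=1$. Let the arrival rate be 1 and let $D=8K$. Put $x_0=0$ and $x_k=D^{2k}$ for $1\le k\le K+1$. Define
\[
\P(\sigma=x_k)=p_k=D^{3(k-K)-2},\qquad \nu_k=Dx_k\qquad(1\le k\le K),
\]
and put the remaining mass at $x_{K+1}$. Note that
\begin{equation}\label{params}
\P(\sigma=x_{K+1})\ge1-\frac1D,\qquad \frac{p_j}{x_j}=D^{j-k}\,\frac{p_k}{x_k},\qquad (K-1)\nu_k<x_{k+1}.
\end{equation}

\emph{The policy $\pi_k$.} Cut time into frames of length $x_k$. In each frame, serve one message that arrived in the previous frame, if there is one. From the second frame on, the frames produce completions independently, each with probability at least $s=(1-1/D)p_k$. The AoI is below $\nu_k$ if one of the last $D-2$ full frames produced a completion. Since $(D-2)s\le1/D$,
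\begin{equation}\label{tuned}
1-\Phi^{\pi_k}(\nu_k)\ge1-(1-s)^{D-2}\ge(D-2)s\,(1-1/D)\ge(D-4)p_k .
\end{equation}

\emph{An arbitrary policy $\pi$.} Fix $H$. For $j\le K$, let $w_jH$ be the expected service given during $[0,H]$ to messages whose accumulated service lies in $[x_{j-1},x_j)$. Then $\sum_jw_j\le1$. Let $n_j$ be the expected number of messages with service time $x_j$ that are completed by time $H$.

Let $y_i$ be the service that message $i$ would receive by time $H$ if $\sigma_i$ were infinite. It is independent of $\sigma_i$. By (N),
\[
n_j\le p_j\sum_i\P(y_i\ge x_j),\qquad
w_jH\ge(x_j-x_{j-1})\,\P(\sigma\ge x_j)\sum_i\P(y_i\ge x_j).
\]
Hence $n_j\le(1-1/D)^{-2}Hw_jp_j/x_j$.

If $t>(K-1)\nu_k$ and $\alpha^\pi(t)\le(K-1)\nu_k$, then some message arrived and was completed within the last $(K-1)\nu_k$ units of time. By \eqref{params}, its service time is at most $x_k$. Therefore
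\begin{equation}\label{any}
\frac1H\int_0^H\P(\alpha^\pi(t)\le(K-1)\nu_k)\,dt\le\frac{(K-1)\nu_k}H+\frac{(K-1)Dp_k}{(1-1/D)^2}\sum_{j\le k}w_jD^{j-k}.
\end{equation}
The $K$ sums on the right add up to at most $(1-1/D)^{-1}$. So for some $k$ the last term of \eqref{any} is at most
\[
Dp_k\,\frac{1-8/D}{(1-1/D)^3}\le(D-5)p_k .
\]
Some value of $k$ occurs along a sequence $H\to\infty$. For this value, $\Phi^\pi((K-1)\nu_k)\ge1-(D-5)p_k$. Compare with \eqref{tuned} and use $p_k\ge D^{1-3K}$. This proves the case $\epsilon=1$.

\emph{The case $\epsilon<1$.} Move a mass $p_0\le D^{-2}$ from $x_{K+1}$ to the point $1/N$, where $N$ is an integer. The relations \eqref{params} still hold. Let quiet phases, with length $H$ and arrival rate 1, alternate with busy phases, with length $H(1-\epsilon)/\epsilon$ and arrival rate $\lambda'$.

After the first $(K-1)\nu_k$ time units of a quiet phase, only the messages of that phase can bring the AoI down to $(K-1)\nu_k$. Those with service time $1/N$ arrive at rate $p_0$. Hence \eqref{any} holds in each quiet phase, with the extra term $(K-1)\nu_kp_0$ on the right. Average over the first $n$ quiet phases, choose $k$ as before, and let $n\to\infty$. For some $k$,
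\[
\Phi^\pi((K-1)\nu_k)\ge\epsilon\big(1-(D-5)p_k\big)-(K-1)\nu_K(p_0+1/H).
\]

Let $\pi_k$ act as before in quiet phases. In busy phases it uses slots of unit length. In each slot it offers $1/N$ units of service to each of $N$ messages from the previous slot, or to all of them if there are fewer. With probability at least $1-(1-p_0)^N-\P(\text{Poisson}(\lambda')<N)$ the slot produces a completion, and the AoI is then below $3$ in the next slot. Thus
\[
\Phi^{\pi_k}(\nu_k)\le\epsilon\big(1-(D-4)p_k\big)+(1-p_0)^N+\P(\text{Poisson}(\lambda')<N)+O(\nu_K/H),
\]
where the last term accounts for the ends of the phases. Choose $p_0$ small, then $H$ and $N$ large, and then $\lambda'$ large. All error terms become arbitrarily small, uniformly in $\pi$ and $k$. Since $p_k\ge D\cdot D^{-3K}$, the theorem follows.
\end{proof}

\begin{corollary}\label{cor:price}
Formula \eqref{price} holds. It also holds if only M/GI/1 systems are admitted in the definition of $C(\eta)$.
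\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}, $C(\eta)\le2432K$ whenever $K$ is a power of 2 with $4(8K)^{-K}\le\eta$. By Theorem~\ref{thm:lower} with $\epsilon=1$, $C(\eta)\ge K-1$ whenever $K\ge2$ and $\eta<(8K)^{-3K}$. For small $\eta$, each condition is met by some $K$ of order $\log(1/\eta)/\log\log(1/\eta)$. For $\eta=0$ the second is met by every $K\ge2$.
\end{proof}

Proposition~\ref{prop:finite} and Theorem~\ref{thm:lower} also give the price of $K$ prescribed requirements that are attainable one at a time. Meeting them together, with no inflation of the tolerances, needs a worst-case stretch between $K-1$ and $2K+1$.

\section{Exact Stochastic Minimality in M/GI/1 Systems}

In this section the arrivals are Poisson with rate $\lambda>0$, and $g_n=T_n-T_{n-1}$ with $T_0=0$. Let $\Phi_*(\nu)$ be the infimum of $\Phi^\pi(\nu)$ over causal policies. A causal policy $\pi$ is \emph{stochastically minimal} if $\Phi^\pi(\nu)=\Phi_*(\nu)$ for all $\nu>0$.

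\begin{theorem}\label{thm:exact}
Suppose that $G$ is strictly increasing on $(0,\infty)$. A stochastically minimal causal policy exists if and only if $G$ is exponential.
\end{theorem}

Sufficiency is known \cite{BSS}, and is quickly seen. In the proof of Lemma~\ref{lem:window}, $\sum x_i$ is at most the time from the first arrival in $[t-\nu,t)$ until $t$. Equality holds for $\PP_1$, and for exponential service only this sum matters.

For necessity, we show that a stochastically minimal policy must behave like $\PP_1$, and then that $\PP_1$ can be improved. We assume from now on that $G$ is strictly increasing.

\begin{lemma}\label{lem:restart}
For every causal $\pi'$ and all $\nu,H>0$, we have $\int_0^H\P(\alpha^{\pi'}(t)>\nu)\,dt\ge H\Phi_*(\nu)-\nu$.
\end{lemma}
\begin{proof}
Restart $\pi'$ every $H$ units of time, ignoring all earlier messages. More than $\nu$ after a restart, the AoI exceeds $\nu$ only if it does so in the restarted copy. The resulting causal policy has $\Phi(\nu)\le H^{-1}\big(\nu+\int_0^H\P(\alpha^{\pi'}(t)>\nu)\,dt\big)$.
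\end{proof}

Given a causal $\pi$, let $x_i(a)$ be the service that message $i$ would receive by time $T_i+a$ if $\sigma_i$ were infinite and there were no later arrivals. The function $x_i$ is independent of $\sigma_i$ and of $g_{i+1},g_{i+2},\dots$. The shortfall $z_i(a)=a-x_i(a)$ is nonnegative and nondecreasing in $a$.

\begin{lemma}\label{lem:fresh}
If $\pi$ is stochastically minimal, then $\E\sum_{T_i\le H}z_i(a)=o(H)$ for every $a>0$.
\end{lemma}
\begin{proof}
Fix $\delta>0$ and an integer $k\ge0$, and put $\nu=(k+2)\delta$. A message is \emph{young} if it arrived at most $\nu$ ago. For $t>\nu$, the AoI is at most $\nu$ exactly when some young message has been completed.

Define a causal policy $\pi'$ that runs a simulation of $\pi$. When exactly one message is young, $\pi'$ offers it the whole server. At other times $\pi'$ offers the young messages the rates they have in the simulation. It never serves other messages. A young message is thus offered at least as much real service as simulated service, so $\pi'$ can tell when the simulation completes it.

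A message may cease to be young while uncompleted, having received $x$ units of real service. The simulation then gives it an artificial service time, drawn from the law of $\sigma$ given $\sigma>x$. The true value has this same conditional law and plays no further role. So the substitution does not change the joint law of the simulation and of the completions of young messages, and we may suppose that the true values are used. In this coupling, $\alpha^\pi(t)\le\nu$ implies $\alpha^{\pi'}(t)\le\nu$.

Put $Z_i=z_i((k+1)\delta)-z_i(k\delta)\in[0,\delta]$. If $g_i>2\delta$ and $g_{i+1}>\nu$, then $i$ is the only young message during $[T_i+k\delta,T_i+\nu]$. Suppose also that $s\in[(k+1)\delta,\nu]$ and $x_i(s)<\sigma_i\le x_i(s)+Z_i$. By time $T_i+s$, message $i$ has then been completed by $\pi'$ but not by $\pi$. So $\alpha^{\pi'}\le\nu<\alpha^\pi$ at that time.

Let $\phi(z)=\inf_{0\le x\le\nu}\,(G(x+z)-G(x))$. This function is nondecreasing, and it is positive for $z>0$ because $G$ is strictly increasing. The time intervals just considered are disjoint for different $i$. Hence
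\[
\delta e^{-\lambda\nu}\,\E\sum_{T_i\le H}\phi(Z_i)\1\{g_i>2\delta\}
\le\int_0^{H+\nu}\big[\P(\alpha^\pi(t)>\nu)-\P(\alpha^{\pi'}(t)>\nu)\big]dt .
\]
The right side is $o(H)$, by the minimality of $\pi$ and Lemma~\ref{lem:restart}. For every $\xi>0$ we have $Z_i\le\xi+\delta\phi(Z_i)/\phi(\xi)$. It follows that $\E\sum_{T_i\le H}Z_i\1\{g_i>2\delta\}=o(H)$.

Now take $\delta=a/m$ and sum over $k=0,\dots,m-1$. Messages with $g_i\le2\delta$ occur at rate at most $2\lambda^2\delta$ and have $z_i(a)\le a$. So $\limsup H^{-1}\E\sum_{T_i\le H}z_i(a)\le2\lambda^2\delta a$. Let $m\to\infty$.
\end{proof}

\begin{lemma}\label{lem:P1}
If some causal policy $\pi$ is stochastically minimal, then so is $\PP_1$.
\end{lemma}
\begin{proof}
Run $\pi$ and $\PP_1$ on the same input, and fix $t>\nu$. Let $W$ be the set of messages that arrive in $[t-\nu,t]$, and let $Z(t)=\sum_{j\in W}z_j(\nu)$.

Suppose that $\alpha^\pi(t)\le\nu<\alpha^{\PP_1}(t)$. Then $\sigma_j>\min(T_{j+1},t)-T_j$ for every $j\in W$. So, during $[T_j,\min(T_{j+1},t)]$, policy $\pi$ serves $j$ according to $x_j(\cdot)$, and it gives at most $z_j(\nu)$ to all other messages together. Some $i\in W$ is completed by $\pi$ by time $t$. It receives at most $g_{i+1}+Z(t)$ units of service, and it must have $T_{i+1}\le t$. Therefore $0<\sigma_i-g_{i+1}\le Z(t)$.

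The expected number of $i\in W$ with $0<\sigma_i-g_{i+1}\le\xi$ is at most $\lambda\nu\cdot\lambda\xi$. Hence, for all $\xi>0$,
\[
\P\big(\alpha^\pi(t)\le\nu<\alpha^{\PP_1}(t)\big)\le\lambda^2\nu\xi+\E Z(t)/\xi .
\]
By Lemma~\ref{lem:fresh}, $\int_\nu^H\E Z(t)\,dt=o(H)$. Average over $t$ and let $\xi\to0$ to get $\Phi^{\PP_1}(\nu)\le\Phi^\pi(\nu)$.
\end{proof}

The stationary mean AoI of $\PP_1$ is known \cite{Inoue,KKZ20}:
\begin{equation}\label{meanP1}
\int_0^\infty\Phi^{\PP_1}(\nu)\,d\nu=\bar\alpha:=\frac1{\lambda\,\E e^{-\lambda\sigma}} .
\end{equation}

\begin{lemma}\label{lem:beat}
If $G$ is not exponential, some causal $\pi'$ has $\limsup_{H\to\infty}H^{-1}\int_0^H\E\alpha^{\pi'}(t)\,dt<\bar\alpha$.
\end{lemma}
\begin{proof}
Let $\psi(x)=\E[e^{-\lambda(\sigma-x)}\mid\sigma>x]\in(0,1)$. Suppose that an uncompleted message with accumulated service $x$ is served until the next arrival, and that $\PP_1$ is used from then on. The mean time $m(x)$ to the first completion satisfies
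\[
m(x)=(1-\psi(x))(\lambda^{-1}+m(0)),\qquad\text{so that}\qquad\lambda^{-1}+m(0)=\bar\alpha .
\]
For $f(x)=e^{-\lambda x}(1-G(x))$, integration by parts gives $(1-\psi(x))f(x)=\lambda\int_x^\infty f$. If $\psi$ were constant, $f$ and hence $G$ would be exponential. So $m$ is not constant. It is right-continuous, so there are $y>0$, $c>0$ and an interval $X\subset(0,\bar x]$ of positive length with $m(x)\le m(y)-c$ for all $x\in X$.

Fix $a>\bar x\bar\alpha/c$. Call message $n$ a \emph{leader} if $g_n>a$ and message $n-1$ has been completed by time $T_n$. The policy $\pi'$ serves the freshest message, with one exception. Suppose that $n$ is a leader, that $g_{n+1}\in X$, and that $n$ is uncompleted at $T_{n+1}$. Suppose that $n+1$ then receives $y$ units of service with no completion and no new arrival. At that moment $\pi'$ \emph{swaps}: it serves $n$ until $n$ is completed or a new message arrives, and then returns to the freshest message. Given the past at the arrival of a leader, a swap follows with a fixed probability $r>0$.

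Let $\Delta_n$ be the time from $T_n$ until a message with index at least $n$ is completed. Let $\alpha_0(t)$ be the time since the last arrival, or since 0 if there is none. We use the standard decomposition (compare \cite[Lemma 4]{SV})
\[
\alpha^{\pi'}(t)=\alpha_0(t)+\sum_ng_n\1\{T_n\le t<T_n+\Delta_n\}.
\]
No leader with index above $n$ arrives before $T_n+\Delta_n$. So, given the past at $T_n$, the mean of $\Delta_n$ is $m(0)$, apart from the effect of a swap that involves $n$. A swap for leader $n$ has two effects.
\begin{itemize}
\item It changes the remaining mean of $\Delta_n$ from $m(y)$ to $m(g_{n+1})$. This is a gain of at least $c$, with weight $g_n>a$.
\item It leaves the remaining mean of $\Delta_{n+1}$ at most $\lambda^{-1}+m(0)=\bar\alpha$. This is a loss of at most $\bar\alpha$, with weight $g_{n+1}\le\bar x$.
\end{itemize}
Since $\E\alpha_0(t)\le\lambda^{-1}$ and $\sum_{T_n\le H}g_n\le H$, we obtain
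\[
\int_0^H\E\alpha^{\pi'}(t)\,dt\le\bar\alpha H-r(ac-\bar x\bar\alpha)\,\E\#\{\text{leaders that arrive by }H\}.
\]
Message $n$ is a leader whenever $\sigma_{n-2}+\sigma_{n-1}\le a<g_n$. So leaders arrive at a positive rate, and the lemma follows.
\end{proof}

\noindent\textbf{The final stage.}
Suppose that a stochastically minimal policy exists. Then $\Phi_*=\Phi^{\PP_1}$ by Lemma~\ref{lem:P1}. By Lemma~\ref{lem:restart}, Fatou's lemma and \eqref{meanP1}, every causal $\pi'$ satisfies
\[
\liminf_{H\to\infty}\frac1H\int_0^H\E\alpha^{\pi'}(t)\,dt\ge\int_0^\infty\Phi_*(\nu)\,d\nu=\bar\alpha .
\]
By Lemma~\ref{lem:beat}, $G$ is exponential. This proves Theorem~\ref{thm:exact}.\qed

\section{Summary and Future Work}

We studied a single server with an unlimited buffer, service that can be shared and resumed, and unobserved i.i.d.\ service times of known distribution. For arbitrary arrivals independent of the service times, one causal policy matches every other policy at every threshold, up to a factor $1+\eta$ in the tolerance and a stretch of order $\log(1/\eta)/\log\log(1/\eta)$. This order cannot be improved in the worst case. For Poisson arrivals and a service-time distribution of full support, exact stochastic minimality is possible only for exponential service.

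Several questions remain. Our upper and lower bounds for $C(\eta)$ differ by a large constant factor, and we do not know whether the ratio of $C(\eta)$ to $\log(1/\eta)/\log\log(1/\eta)$ has a limit. Theorem~\ref{thm:exact} does not cover distributions whose support is bounded, has gaps or stays away from zero. Its proof also uses the ability to resume a preempted message. Finally, it would be useful to know how the price changes when $G$ must be learned, or when the buffer has only two cells, as in $\PP_{2,\theta}$.

\end{document}
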